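# Sharp Noise Thresholds for Estimating Room Occupancies by Convex Deconvolution and Rounding

Claude

*Autonomous unpublished manuscript*

***Abstract*—Ebadat et al. estimate the number of people in a room by solving a fused-lasso deconvolution problem and rounding its solution. We determine how much noise this method tolerates and how far it can be improved. We consider offline estimation from $N$ samples in white Gaussian noise. The impulse response is known, fixed and finite, with no zeros on the unit circle. Each occupancy level lasts at least $L$ samples, with $L\to\infty$ and $N/L\to\infty$. We find the sharp worst-case noise threshold for exact recovery by the rounded fused lasso, and show that no choice of the regularization parameter exceeds it. For positive log-concave impulse responses, the critical noise variance is exactly $1-r^2$ times the information-theoretic one, where $r$ is the lag-one autocorrelation of the response. The same barrier holds for least squares with any data-independent convex penalty, if the unrounded estimate is pointwise consistent. Giving up consistency removes it: a Huber penalty whose bias uses almost the whole rounding margin attains the information-theoretic threshold, including the constant.**

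***Note to Practitioners*—The CO₂ concentration responds slowly to occupancy, so a sudden arrival looks much like a gradual one. An estimator that accepts fractional occupancies can therefore spread an arrival over neighboring samples, and rounding then misplaces it. We show that a different penalty counteracts this effect while keeping the problem convex. For a first-order response with pole 0.95 and 50 coefficients, the tolerable noise variance grows about tenfold. The guarantees are asymptotic and assume an exact room model. We report no experiments.**

***Index Terms*—Convex relaxation, deconvolution, exact recovery, lower bounds, occupancy estimation.**

## I. Introduction

### A. Motivations and Objective

Occupancy signals are integer and piecewise constant. Ebadat, Bottegal, Varagnolo, Wahlberg, and Johansson [1] use both properties. After identifying the room dynamics, they deconvolve the CO₂ measurements with a fused-lasso penalty [2] and round the result. Their analysis [1, Props. 4 and 5] gives sufficient conditions for the estimate to be constant. It leaves open when a pattern with many changes is recovered exactly.

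Our objective is to answer this question with sharp constants. We also ask whether the loss against the best possible estimator comes from the tuning, from the $\ell_1$ penalty, or from convexity itself.

### B. Related Work

Earlier results can be divided into studies of *piecewise constant signals* and studies of *convex relaxations*.

The first category mostly concerns denoising, where there is no convolution. The fused lasso introduces false changes on staircases [3], [4]. Remedies include preconditioning [4], nonconvex penalties [5], and postprocessing [6]. The closest result to ours is Zhang's elementwise error bound [7]. In denoising, it implies that rounding a suitably tuned fused lasso is exact when the noise variance is a small multiple of $1/\log N$. The loss studied here is absent in that setting. For spike deconvolution, [8] analyzes support stability at small noise and shows that a spike may split between adjacent grid points.

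In the second category, the benchmark is maximum-likelihood sequence detection, whose error is governed by a minimum distance [9]. Linear programming detectors match it on some channels and fail on others [10]. For binary signals and square Gaussian matrices, box relaxation followed by rounding is within 3 dB of the matched-filter bound [11], and its exact recovery threshold is known [12]. Lower bounds for large classes of convex penalties appear in [13] and [14]. They concern squared error rather than recovery after rounding.

### C. Statement of Contributions

Under the assumptions of Section II, we associate two distances $d_{\rm cvx}\le d_{\rm int}$ with the impulse response and prove the following worst-case results.

1. The rounded fused lasso has critical noise variance $d_{\rm cvx}^2/(8\log(N/L))$. Above it, on a staircase with at most three occupants, all regularization parameters fail simultaneously with probability tending to one.
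2. No data-independent convex penalty does better if its least-squares estimate is pointwise consistent.
3. A Huber penalty followed by rounding reaches $d_{\rm int}^2/(8\log(N/L))$, which no estimator can exceed.
4. For positive log-concave responses, $d_{\rm cvx}^2/d_{\rm int}^2=1-r^2$. The loss of the fused lasso persists when a door signal locates every change to three consecutive samples.

To our knowledge these results are new, except for the bound on arbitrary estimators in item 3, which is a standard minimum-distance argument.

Several tools are borrowed. The Huber function [15] is a classical variant of total variation [16], and we analyze it by a primal–dual witness construction [17]. The localization steps for the fused lasso adapt ideas from [7]. The lower bounds use an inequality for nonexpansive maps that goes back to [18] and a Gaussian mixture argument as in [19].

### D. Structure of the Manuscript

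Section II states the problem, and Section III introduces the two distances. Section IV treats the fused lasso and Section V general convex penalties. Section VI adds door events, Section VII gives examples, and Section VIII concludes. The Appendix contains all proofs.

## II. Problem Definition and Methodology

We use the model [1, (13)–(14)], written as

$$y=Go+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\sigma^2I_N). \tag{1}$$

Here $o$ is the occupancy and $y$ is the CO₂ signal with the effect of the measured signals removed. The matrix $G$ has entries $G_{kj}=g_{k-j+1}$, where $g_i=0$ unless $1\le i\le p$. We write $\mathcal G$ for the same convolution acting on sequences indexed by $\mathbb Z$.

A *run* is a maximal interval on which $o$ is constant. Let $\mathcal O$ be the set of nonnegative integer vectors of length $N$ whose runs all have length at least $L$. Put $(\Delta x)_k=x_{k+1}-x_k$, and call $S(o)=\{k:(\Delta o)_k\neq0\}$ the set of *change times*. Intervals of indices consist of integers, and $\|\cdot\|$ is the Euclidean norm.

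Two assumptions hold throughout.

- **Room model:** $g$ is known and does not depend on $N$. Moreover, $g_1\ne0$ and $\sum_i g_iz^{i-1}$ has no zero with $|z|=1$. We choose units so that $\sum_i g_i=1$.
- **Asymptotic regime:** as $N\to\infty$,

$$L\to\infty,\qquad K:=N/L\to\infty,\qquad \sigma\sqrt{2\log K}\to\rho\in(0,\infty). \tag{2}$$

A threshold $\rho=d/2$ thus corresponds to the variance $d^2/(8\log K)$.

Let $\lfloor x\rceil=\lfloor x+1/2\rfloor$, applied entrywise. An estimator $\hat x=\hat x(y)\in\mathbb R^N$ is *exact* if

$$\inf_{o\in\mathcal O}\mathbb P_o(\lfloor\hat x\rceil=o)\to1 .$$

It is *pointwise consistent* if, for every $\eta>0$,

$$\pi_N(\eta):=\sup_{o\in\mathcal O}\max_k\mathbb P_o(|\hat x_k-o_k|>\eta)\to0. \tag{3}$$

Up to a factor of two in $\lambda$, the estimator [1, (19)] is $\lfloor\hat x_\lambda\rceil$, where

$$\hat x_\lambda=\arg\min_{x\in\mathbb R_+^N}\ \tfrac12\|y-Gx\|^2+\lambda\|\Delta x\|_1. \tag{4}$$

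The minimizer is unique because $G$ is invertible.

The lower bounds use the staircase $o^\star\in\mathcal O$ that cycles through the levels $0,1,2,3,2,1$. Its runs have length $2L$, except that the last run absorbs the remainder of the window. A change from 1 to 2 is *marked* if it is followed by a change from 2 to 3. We denote the marked times by $t_1,\dots,t_Q$, so that $Q\sim K/12$.

## III. Two Distances Associated With the Room Model

Moving a unit change by $m$ samples alters the output by a vector of norm $D_m:=\|\mathcal G\mathbf 1_{(0,m]}\|$. Since $D_m\to\infty$, we may define

$$d_{\rm int}:=\min_{m\ge1}D_m. \tag{5}$$

A relaxation can also replace a step by a monotone ramp. Let $\mathcal T$ be the cone of finitely supported sequences $e$ that are nondecreasing on $\{k\le0\}$ and, separately, on $\{k\ge1\}$. Such a sequence is nonnegative on the first set and nonpositive on the second. Define

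$$d_{\rm cvx}:=\inf\{\|\mathcal Ge\|:\ e\in\mathcal T,\ \|e\|_\infty=1\}. \tag{6}$$

The reflection $e_k\mapsto-e_{1-k}$ preserves both $\mathcal T$ and $\|\mathcal Ge\|$, so we may require $e_0=1$ in (6). Parseval's identity gives $d_{\rm cvx}>0$, and $\mathbf 1_{(-m,0]}\in\mathcal T$ gives $d_{\rm cvx}\le d_{\rm int}$.

Call $g$ *log-concave* if $g_1,\dots,g_p>0$ and $g_i^2\ge g_{i-1}g_{i+1}$ for all $i$.

*Proposition 1:* Let $g$ be log-concave and $r:=\sum_i g_ig_{i+1}/\|g\|^2$. Then

$$d_{\rm int}=\|g\|,\qquad d_{\rm cvx}=\|g\|\sqrt{1-r^2}. \tag{7}$$

The infimum in (6) is attained by $e_0=1$, $e_1=-r$, and $e_k=0$ otherwise.

The first distance limits every method.

*Proposition 2:* If $\rho>d_{\rm int}/2$, then every estimator satisfies $\inf_{o\in\mathcal O}\mathbb P_o(\lfloor\hat x\rceil=o)\to0$.

## IV. Characterization of the Rounded Fused Lasso

The second distance determines the performance of (4).

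*Proposition 3:* Let $\lambda=\sqrt L$. Then $\hat x_\lambda$ is pointwise consistent for every $\rho$, and it is exact if $\rho<d_{\rm cvx}/2$.

*Proposition 4:* If $\rho>d_{\rm cvx}/2$, then

$$\mathbb P_{o^\star}\big(\lfloor\hat x_\lambda\rceil=o^\star\text{ for some }\lambda\ge0\big)\to0. \tag{8}$$

The quantifier over $\lambda$ is inside the probability. Hence (8) covers the tuning rule of [1, Sec. IV-A], and even an oracle that sees both the test data and the true pattern.

The mechanism is the following. Near some marked change, the noise imitates the output of a ramp that rounds incorrectly. The ramp and the step have the same total variation, and in the middle of a staircase no value of $\lambda$ favors the step.

## V. Characterization of General Convex Penalties

### A. A Lower Bound for Consistent Estimators

Consider

$$\hat x=\arg\min_{x\in\mathbb R^N}\ \tfrac12\|y-Gx\|^2+\Omega(x), \tag{9}$$

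where $\Omega$ is proper, closed and convex. It may encode constraints and depend on $N$, $L$, $g$ and $\sigma$, but not on $y$. The map $y\mapsto G\hat x(y)$ is the proximal map of $\Omega\circ G^{-1}$. It is therefore nonexpansive [20]:

$$\|G\hat x(y)-G\hat x(y')\|\le\|y-y'\|\quad\text{for all }y,y'. \tag{10}$$

*Proposition 5:* Let $\rho>d_{\rm cvx}/2$. There are $\eta,C>0$, depending only on $g$ and $\rho$, such that every estimator satisfying (10) obeys

$$\mathbb P_{o^\star}(\lfloor\hat x\rceil=o^\star)\le C\,\pi_N(\eta)+o(1). \tag{11}$$

In particular, this probability tends to zero for every pointwise consistent estimator of the form (9).

By Propositions 3 and 5, the fused lasso has the best threshold among pointwise consistent estimators of the form (9).

*Remark 6:* Suppose that $\sum_i g_iz^{i-1}$ has no zero in the closed unit disc. Then $\|G^{-1}\|$ is bounded, so (10) and the Gaussian Poincaré inequality give $\operatorname{Var}\hat x_k=O(\sigma^2)$. The error forced by (11) is then a bias. An estimator (9) that is exact at some $\rho>d_{\rm cvx}/2$ must have $|\mathbb E_o\hat x_k-o_k|\ge\eta-o(1)$ for some $o$ and $k$.

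### B. A Biased Estimator That Attains the Limit

Rounding removes any error smaller than $1/2$, so a bias need not be harmful. Let $\ell=\lceil\sqrt L\,\rceil$ and, for $b>0$, define

$$\psi(z)=\begin{cases}\ell^2z^2/2,&|z|\le b/\ell,\\ b\ell|z|-b^2/2,&|z|>b/\ell,\end{cases}$$

$$\hat x^{\rm H}=\arg\min_{x\in\mathbb R^N}\ \tfrac12\|y-Gx\|^2+\sum_{k=1}^{N-1}\psi((\Delta x)_k). \tag{12}$$

*Proposition 7:* Let $b=b_N\le1/2-1/\log L$ converge to $b_\infty$, and suppose that $\rho<b_\infty d_{\rm int}$. Then $\hat x^{\rm H}$ is exact. In particular, the choice $b=1/2-1/\log L$ is exact for every $\rho<d_{\rm int}/2$.

This matches Proposition 2. The tuning uses only $L$ and the normalization of $g$, and the changes may have any integer sizes.

*Remark 8:* The proof shows that, at an upward change, $\hat x^{\rm H}-o$ is close to $+b$ just before the change and to $-b$ just after it. This bias creates a margin $bD_m^2$ in the optimality conditions at distance $m$ from the change. The noise contributes at most about $\rho D_m$ there, so the change stays in place when $\rho<b\,d_{\rm int}$. Rounding permits every $b<1/2$, which is just enough to reach the limit of Proposition 2.

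## VI. Accounting for Door Events

A door signal provides a set $E\supseteq S(o)$ of times at which changes are possible. Let $\hat x_{\lambda,E}$ solve (4) under the additional constraints $(\Delta x)_k=0$ for $k\notin E$. Allowing $\lambda=0$ and $E=\{1,\dots,N-1\}$, this family contains the convex programs (15), (19), (28), and (29) of [1].

*Proposition 9:* Proposition 3 holds for $\hat x_{\lambda,E}$, uniformly in $E\supseteq S(o)$. Conversely, let $\rho>d_{\rm cvx}/2$. There is an integer $m_0$, depending only on $g$ and $\rho$, such that, with $E^\star:=S(o^\star)+[-m_0,m_0]$,

$$\mathbb P_{o^\star}\big(\lfloor\hat x_{\lambda,E}\rceil=o^\star\text{ for some }\lambda\ge0\text{ and }E\supseteq E^\star\big)\to0. \tag{13}$$

For log-concave $g$ one can take $m_0=1$.

Thus, for log-concave $g$ with $p\ge2$, estimator (12) without a door sensor has a strictly higher threshold than the fused lasso with a door that is open for three samples centered at each change. The lower bound does not cover a door signal that gives the change times exactly.

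## VII. Examples

For log-concave responses, the factor by which (12) improves the critical variance is $1/(1-r^2)$. It equals one in denoising, where $p=1$.

The truncated first-order response $g_i\propto\mu^{i-1}$, $0<\mu<1$, satisfies our assumptions and has

$$r=\mu\,\frac{1-\mu^{2p-2}}{1-\mu^{2p}}.$$

For a general response of length $p$, the largest eigenvalue of the path graph gives $r\le\cos(\pi/(p+1))$. This bound is approached as $\mu\uparrow1$ by the log-concave responses $g_i\propto\mu^i\sin(\pi i/(p+1))$. They satisfy our assumptions for all but finitely many $\mu$. The supremum of the improvement over admissible log-concave responses is therefore

$$\frac1{\sin^2(\pi/(p+1))}\sim\frac{p^2}{\pi^2}.$$

Table I evaluates these formulas at the length $p=50$ used in [1]. These are model responses, not the response identified in [1].

TABLE I
Ratio Between the Critical Variances of (12) and (4) for $p=50$

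| Impulse response | Ratio |
|---|---|
| First order, $\mu=0.8$ | 2.8 |
| First order, $\mu=0.9$ | 5.3 |
| First order, $\mu=0.95$ | 10.1 |
| Supremum over log-concave responses | 264 |

## VIII. Conclusion

In the setting of Section II, the critical noise variance of the rounded fused lasso can be improved by exactly the factor $d_{\rm int}^2/d_{\rm cvx}^2$. Neither retuning nor another pointwise consistent convex penalty yields any part of this gain. A biased convex penalty yields all of it.

We have not treated the critical values of $\rho$, identification errors, zeros on the unit circle, or online estimation. It also remains open how small the bias can be at a given noise level between the two thresholds.

## Appendix

### Preliminaries

Write $A=G^TG$, $n=G^T\varepsilon$, $S=S(o)$, $\bar S=S\cup\{0,N\}$, and $x(J)=\sum_{k\in J}x_k$. The operator $\mathcal A=\mathcal G^T\mathcal G$ is convolution with the symmetric sequence $a_j=\sum_ig_ig_{i+j}$, which sums to one. We have $A_{jk}=a_{j-k}$ whenever $\min(j,k)\le N-p+1$.

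Let $\gamma\in\ell_1(\mathbb Z)$ be the Laurent coefficients of $1/\sum_ig_iz^{i-1}$ on the unit circle. Every bounded sequence $h$ satisfies

$$h_k=\sum_i\gamma_i\,(\mathcal Gh)_{k-i}. \tag{14}$$

Constants $C$ depend only on $g$ and $\rho$ and may change between lines. Throughout, $N$ is sufficiently large.

*Lemma 10:* For every interval $J\subseteq[1,N]$ and $x\in\mathbb R^N$, we have $|((A-I)x)(J)|\le C\|x\|_\infty$.

*Proof:* The sum equals $\langle x,(A-I)\mathbf 1_J\rangle$. The entries of $(A-I)\mathbf 1_J$ are bounded by $1+\|g\|_1^2$. They vanish at distance at least $p$ from both endpoints of $J$, because $\sum_ja_j=1$. ∎

*Lemma 11:* Fix $R'\in\mathbb N$ and $\rho'>\rho$. With probability tending to one, uniformly in $o\in\mathcal O$,

$$|n(J)|\le C\sqrt{|J|\log L}\quad\text{for all intervals }J, \tag{15}$$

$$|n(J)|\le C|J|^{3/4}\quad\text{for all }J=(t,t+m]\text{ or }(t-m,t],\ t\in\bar S, \tag{16}$$

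$$\|\varepsilon\mathbf 1_{[t-R',t+R']}\|\le\rho'\quad\text{for all }t\in S. \tag{17}$$

*Proof:* The variable $n(J)$ is centered Gaussian with variance at most $\sigma^2\|g\|_1^2|J|$. A union bound gives $|n(J)|\le\sigma\|g\|_1\sqrt{6|J|\log N}$ for all $J$, with probability at least $1-2/N$. Since $\sigma^2\log N=\sigma^2\log K+\sigma^2\log L\le\log L$ eventually, (15) follows.

For large $C$, the probability that (16) fails is at most $4(K+1)\sum_{m\ge1}K^{-2\sqrt m}$, which tends to zero. Finally, the chi-square tail with a fixed number of degrees of freedom shows that (17) fails at a given $t$ with probability $K^{-(\rho'/\rho)^2+o(1)}$. There are at most $K$ such times. ∎

Let $H=\mathbf 1_{\{k\ge1\}}$ denote the unit step.

*Lemma 12:* Let $\rho>d_{\rm cvx}/2$. There are $\theta\in(0,1/2)$, $m_0\in\mathbb N$, and $e\in\mathcal T$ supported in $(-m_0,m_0]$, depending only on $g$ and $\rho$, with the following properties.

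1. We have $e_0=\|e\|_\infty=1/2+\theta$, and $H+e=\sum_{|m|\le m_0}w_mH(\cdot-m)$ for a probability vector $w$.
2. Let $e^j=e(\cdot-t_j)$, and let $\mathbb P_j$ be the law of $G(o^\star+e^j)+\varepsilon$. Uniformly over Borel sets $F$,

$$\mathbb P_{o^\star}(F)\le\max_j\mathbb P_j(F)+o(1). \tag{18}$$

For log-concave $g$ one can take $m_0=1$.

*Proof:* Choose $e^\circ\in\mathcal T$ with $e^\circ_0=\|e^\circ\|_\infty=1$ and $\|\mathcal Ge^\circ\|<2\rho$. For log-concave $g$, use the minimizer in Proposition 1, whose proof does not rely on this lemma. Obtain $e$ by multiplying $e^\circ$ by $1/2+\theta$ on $k\le0$ and by $1/2-\theta$ on $k\ge1$.

For small $\theta$ we have $\omega:=\|\mathcal Ge\|<\rho$. Since $e_0-e_1\le1$, the sequence $H+e$ is nondecreasing from 0 to 1. Its increments are the weights $w_m$.

The vectors $Ge^j$ have disjoint supports. Under $\mathbb P_{o^\star}$, the likelihood ratios $Z_j=d\mathbb P_j/d\mathbb P_{o^\star}$ are therefore independent with mean one. Choose $q\in(1,2]$ with $q\omega^2<\rho^2$. Then

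$$\mathbb EZ_j^q=\exp\frac{q(q-1)\omega^2}{2\sigma^2}=K^{q(q-1)\omega^2/\rho^2+o(1)}.$$

For independent centered variables and $1\le q\le2$, one has $\mathbb E|\sum X_j|^q\le2\sum\mathbb E|X_j|^q$ [21]. Hence

$$\mathbb E\Big|\frac1Q\sum_jZ_j-1\Big|^q\le2Q^{1-q}(1+\mathbb EZ_1^q)\to0.$$

The total variation distance between $\mathbb P_{o^\star}$ and $Q^{-1}\sum_j\mathbb P_j$ thus tends to zero. ∎

### Proof of Proposition 1

Positivity of $g$ gives $D_m\ge D_1=\|g\|$.

The convolution of two positive log-concave finite sequences is log-concave [22]. Hence $a$ is symmetric and log-concave, so $0\le a_{j+1}\le ra_j\le a_j$ for $j\ge0$.

Let $e^\circ$ be the sequence in the statement and $\chi=\mathcal Ae^\circ$, so that $\chi_k=a_k-ra_{k-1}$. Then $\chi_k\ge0$ for $k\le0$ and $\chi_k\le0$ for $k\ge1$. Moreover, $\chi_1=0$ and

$$\|\mathcal Ge^\circ\|^2=\chi_0=\|g\|^2(1-r^2).$$

Every $e\in\mathcal T$ has the same sign pattern as $\chi$. If $e_0=1$, then

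$$\|\mathcal Ge\|\sqrt{\chi_0}\ge\langle\mathcal Ge,\mathcal Ge^\circ\rangle=\langle e,\chi\rangle\ge\chi_0.$$

Thus $e^\circ$ is a minimizer. ∎

### Proof of Proposition 2

Let $m$ attain (5). Delaying any subset of the marked changes of $o^\star$ by $m$ samples gives $2^Q$ patterns in $\mathcal O$. The individual delays alter the output by disjointly supported vectors of norm $d_{\rm int}$.

Under the uniform prior, the problem splits into $Q$ independent binary tests. Each has Bayes error

$$\beta=\mathbb P\big(\mathcal N(0,1)>d_{\rm int}/(2\sigma)\big)=K^{-d_{\rm int}^2/(4\rho^2)+o(1)}.$$

The average success probability of any estimator is at most $(1-\beta)^Q$. This tends to zero because $Q\beta\to\infty$. ∎

### Proof of Proposition 3 and of the First Part of Proposition 9

The proof has four steps: *i)* bound the error away from the changes; *ii)* prove monotonicity near a change; *iii)* bound the error there using (6); *iv)* remove an auxiliary constraint.

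Put $M=1+(\rho+1)/d_{\rm cvx}$. Let $x$ solve the problem defining $\hat x_{\lambda,E}$ under the auxiliary constraint $\|x-o\|_\infty\le M$, and let $f=x-o$. The gradient of the quadratic term at $x$ is $Af-n$. Fix a small $\eta\in(0,1/4)$, and assume (15) and (16).

Every perturbation below changes $\Delta x$ only on $S$ or where $\Delta x\neq0$. It therefore respects the door constraints.

*i):* Suppose $f_k>\eta$. Let $J$ be the maximal interval containing $k$, within its run, on which $f>\eta$. Let $c_+$ count the boundaries of $J$ at change times, and let $c_-$ count those interior to the run.

Lowering $x$ slightly on $J$ is feasible. It changes $\|\Delta x\|_1$ at a rate of at most $c_+-c_-$. Optimality and Lemma 10 give

$$\eta|J|\le f(J)\le C+|n(J)|+\lambda(c_+-c_-). \tag{19}$$

There are three cases.

- If $c_-=0$, then $J$ is a whole run and $|J|\ge L$. This contradicts (15), (19), and $\lambda=\sqrt L$.
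- If $c_->c_+$, then $\sqrt L\le C+C\sqrt{|J|\log L}-\eta|J|\le C+C\eta^{-1}\log L$, which is impossible.
- Otherwise $c_-=c_+=1$. Then (16) gives $\eta|J|\le C+C|J|^{3/4}$, so $|J|\le R$ for an integer $R=R(\eta)$.

The case $f_k<-\eta$ is treated by raising $x$. Thus $|f_k|\le\eta$ outside the intervals $V_t=(t-R,t+R]$, $t\in S$.

*ii):* Fix an upward change $t$; downward changes are mirror images. Put $W=(t-R-p,t+R+p]$. By *i)*, $x$ is smaller at the left endpoint of $W$ than at the right endpoint. We claim that $x$ is nondecreasing on $W$.

Suppose instead that $x_k>c>x_{k+1}$ with $k,k+1\in W$. Let $J_+\subseteq W$ be the maximal interval ending at $k$ on which $x>c$. Let $J_-\subseteq W$ be the maximal interval starting at $k+1$ on which $x<c$. At least one of them does not reach an endpoint of $W$.

Assume this is $J_+$. The lower bounds $\max(0,o_j-M)$ are nondecreasing on $W$, so on $J_+$ they are at most $x_{k+1}<c$. Lowering $x$ slightly on $J_+$ is therefore feasible, and it decreases $\|\Delta x\|_1$ at rate two. Optimality gives

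$$2\sqrt L\le|(Af-n)(J_+)|\le C|W|+C\sqrt{|W|\log L},$$

a contradiction. For $J_-$, raise $x$ and use the monotonicity of the upper bounds $o_j+M$.

*iii):* Let $\bar f$ be $f$ clipped to $[-\eta,\eta]$, and put $e=(f-\bar f)\mathbf 1_W$. By *i)* and *ii)*, $e$ is supported in $V_t$ and is a translate of an element of $\mathcal T$. Hence

$$\|Ge\|\ge d_{\rm cvx}\|e\|_\infty. \tag{20}$$

For $0\le\tau\le1$, the vector $x-\tau e$ lies entrywise between $x$ and $o$, so it is feasible. On $W$, both $x$ and $x-e=o+\bar f$ are nondecreasing, and they agree at the endpoints. Thus $\|\Delta(x-\tau e)\|_1$ does not depend on $\tau$, and optimality gives $\langle e,Af-n\rangle\le0$.

The vector $Ae$ is supported in $W$, so

$$\langle e,Af\rangle=\|Ge\|^2+\langle e,\bar f\rangle+\langle e,(A-I)\bar f\rangle.$$

The second term is nonnegative. For the third, write $e=\int_0^{\|e\|_\infty}(\mathbf 1_{\{e>\tau\}}-\mathbf 1_{\{e<-\tau\}})\,d\tau$. These level sets are intervals, so Lemma 10 bounds its modulus by $C\eta\|e\|_\infty$. Since $Ge$ is also supported in $W$,

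$$\|Ge\|^2\le\|Ge\|\,\|\varepsilon\mathbf 1_W\|+C\eta\|e\|_\infty.$$

Combining this with (20) gives

$$\max_{k\in W}|f_k|\le\frac{\|\varepsilon\mathbf 1_W\|}{d_{\rm cvx}}+C\eta, \tag{21}$$

where $C$ does not depend on $\eta$.

*iv):* Apply (17) with $R'=R+p$ and $\rho<\rho'<\rho+1$. Then $\|f\|_\infty\le\rho'/d_{\rm cvx}+C\eta<M$ for small $\eta$. The auxiliary constraint is inactive, so $x=\hat x_{\lambda,E}$ by convexity.

If $\rho<d_{\rm cvx}/2$, choosing $\rho'-\rho$ and $\eta$ small gives $\|f\|_\infty<1/2$, which proves exactness. For arbitrary $\rho$ and any single $t$, we have $\|\varepsilon\mathbf 1_W\|\to0$ in probability because $\sigma\to0$. Since $\eta$ can be arbitrarily small, *i)* and (21) prove pointwise consistency. ∎

### Proof of Proposition 4 and of the Second Part of Proposition 9

It suffices to prove (13), with $e$, $\theta$ and $m_0$ from Lemma 12. The proof has four steps: *i)* reduce to a deterministic claim; *ii)* pass to a limit in the optimality conditions; *iii)* control the boundary terms; *iv)* show that the limiting error vanishes.

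*i):* Let $F$ be the set of $y$ for which the event in (13) holds. It is semialgebraic, hence Borel. By (18), we need only show that $\max_j\mathbb P_j(F)\to0$.

Translate time so that $t_j=0$. Write $z=o^\star+e^j$ and $y=Gz+\varepsilon$. We claim that there are $\delta>0$ and $L_0$, independent of $N$ and $j$, such that $y\notin F$ whenever $L\ge L_0$ and

$$|n((0,m])|\le\delta m,\qquad|n((-m,0])|\le\delta m,\qquad1\le m\le2L. \tag{22}$$

Condition (22) fails with probability at most $4\sum_{m\ge1}\exp(-\delta^2m/(2\sigma^2\|g\|_1^2))$, which tends to zero. The claim therefore proves (13).

*ii):* Suppose the claim is false. Then there is a sequence of instances of (22), with $L\to\infty$ and $\delta\to0$, in each of which some $x=\hat x_{\lambda,E}$ with $E\supseteq E^\star$ rounds to $o^\star$. Put $h=x-z$. Then

$$\|h\|_\infty\le3/2,\qquad h_0\le-\theta. \tag{23}$$

Correct rounding forces $(\Delta x)_k>0$ at $k=-2L,0,2L$. It also forces $x>0$ on $(-2L,2L]$, so the nonnegativity constraint is inactive there.

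The optimality conditions give multipliers $u_k$ with $u_k-u_{k-1}=(Ah-n)_k$ on $(-2L,2L]$. For $k\in E$, $u_k$ is a subgradient of $\lambda|\cdot|$ at $(\Delta x)_k$; otherwise it is unrestricted. Setting $v=\lambda-u$ eliminates $\lambda$:

$$v_{k-1}-v_k=(Ah-n)_k,\qquad v_k\ge0\ \text{ if }k\in E,\qquad v_k=0\ \text{ if }(\Delta x)_k>0. \tag{24}$$

In particular, $v_k(\Delta x)_k\le0$. For $|k|<2L$, the increments of $z$ are nonnegative and supported in $[-m_0,m_0]\subseteq E$. Therefore

$$v_k(\Delta h)_k\le0,\qquad|k|<2L. \tag{25}$$

By (22), $n_k\to0$ for each fixed $k$. Since $v_0=0$, (24) shows that each $v_k$ stays bounded. Pass to a subsequence along which $h$, $v$, and $\mathbf 1_E$ converge pointwise to $\tilde h$, $\tilde v$, and $\mathbf 1_{\tilde E}$. On all of $\mathbb Z$,

$$\tilde v_{k-1}-\tilde v_k=(\mathcal A\tilde h)_k,\qquad\tilde v_k(\Delta\tilde h)_k\le0, \tag{26}$$

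and $\tilde v\ge0$ on $\tilde E$.

*iii):* We show that there are arbitrarily large $\beta$ with $\tilde v_\beta\tilde h_\beta\ge0$. This is clear if $\tilde v$ has arbitrarily large zeros. Otherwise, there is $k_1>m_0$ such that $\tilde v_k\neq0$ for all $k\ge k_1$.

Fix $k\ge k_1$. In each instance, let $k'\le2L$ be the first index at or after $k$ with $(\Delta x)_{k'}>0$. Since $v_{k'}=0$, we must have $k'\to\infty$. The vector $h$ is nonincreasing on $[k,k']$. By Lemma 10, (22) and (24),

$$v_k=(Ah-n)((k,k'])\le(k'-k)h_k+C+2\delta k'.$$

Dividing by $k'$ and taking the limit gives $\tilde h_k\ge0$. If $\tilde E$ is unbounded above, any large $\beta\in\tilde E$ now works.

If $\tilde E$ is bounded above, fix $k\ge k_1$ beyond its maximum. Let $k''\le2L$ be the first element of $E$ at or after $k$. Then $k''\to\infty$, $h$ is constant on $[k,k'']$, and $v_{k''}\ge0$. Hence

$$v_k\ge v_k-v_{k''}\ge(k''-k)h_k-C-2\delta k''.$$

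This gives $\tilde h_k\le0$. Thus $\tilde h_k=0$, and $\beta=k$ works.

Apply the same argument to the reflected sequences $-h_{1-k}$, $-n_{1-k}$, and $v_{-k}$. It yields arbitrarily negative $\alpha$ with $\tilde v_\alpha\tilde h_{\alpha+1}\le0$.

*iv):* For such $\alpha$ and $\beta$, summation by parts and (26) give

$$\sum_{k=\alpha+1}^{\beta}\tilde h_k(\mathcal A\tilde h)_k=\tilde v_\alpha\tilde h_{\alpha+1}+\sum_{k=\alpha+1}^{\beta-1}\tilde v_k(\Delta\tilde h)_k-\tilde v_\beta\tilde h_\beta\le0.$$

Put $\xi=\mathcal G\tilde h$. The left side equals $\langle\mathcal G(\tilde h\mathbf 1_{(\alpha,\beta]}),\xi\rangle$. The first factor is bounded, equals $\xi$ on $[\alpha+p,\beta]$, and vanishes outside $(\alpha,\beta+p)$. Therefore

$$\sum_{k=\alpha+p}^{\beta}\xi_k^2\le C\sum_{k\in(\alpha,\alpha+p)\cup(\beta,\beta+p)}|\xi_k|.$$

The right side is bounded, so letting $\alpha\to-\infty$ and $\beta\to\infty$ shows that $\xi\in\ell_2$. The right side then tends to zero, so $\xi=0$. By (14), $\tilde h=0$, which contradicts (23). ∎

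### Proof of Proposition 5

The proof has two steps: *i)* transfer accuracy from integer patterns to their convex combination; *ii)* show that this excludes correct rounding.

*i):* Take $e$, $\theta$, $m_0$ and $w$ from Lemma 12, and fix a marked time $t=t_j$. For $|m|\le m_0$, let $o^m\in\mathcal O$ be $o^\star$ with this change moved to $t+m$. Using one common noise vector, define

$$y^m=Go^m+\varepsilon,\qquad\bar y=\sum_mw_my^m,\qquad f^m=\hat x(y^m)-o^m.$$

Since $\sum_mw_mo^m=o^\star+e^j$, the law of $\bar y$ is $\mathbb P_j$.

Let $\mathcal E$ be the event that $|f^m_k|\le\eta$ for all $m$ and all $k$ with $|k-t|\le m_0+p$ or $k>N-p$. It involves a bounded number of conditions, so $\mathbb P(\mathcal E^c)\le C\pi_N(\eta)$.

For arbitrary vectors $z$ and $z^m$,

$$\Big\|z-\sum_mw_mz^m\Big\|^2=\sum_mw_m\|z-z^m\|^2-\sum_{m<m'}w_mw_{m'}\|z^m-z^{m'}\|^2.$$

Apply this identity to the fitted outputs and to the data. With $h=\hat x(\bar y)-\sum_mw_m\hat x(y^m)$, inequality (10) gives

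$$\begin{aligned}\|Gh\|^2&\le\sum_{m<m'}w_mw_{m'}\Big(\|y^m-y^{m'}\|^2-\|G\hat x(y^m)-G\hat x(y^{m'})\|^2\Big)\\&\le-2\sum_{m<m'}w_mw_{m'}\big\langle A(o^m-o^{m'}),\,f^m-f^{m'}\big\rangle.\end{aligned}$$

The vectors $A(o^m-o^{m'})$ are bounded and supported within distance $m_0+p$ of $t$. Hence $\|Gh\|^2\le C\eta$ on $\mathcal E$.

*ii):* Suppose that $\mathcal E$ holds and $\lfloor\hat x(\bar y)\rceil=o^\star$. We have

$$h=(\hat x(\bar y)-o^\star)-e^j-\sum_mw_mf^m.$$

It follows that $h_t\le\eta-\theta$, and that $|h_k|\le1/2+\eta$ for $k>N-p$.

Extend $h$ by zero. Then $\mathcal Gh$ equals $Gh$ on $[1,N]$, is bounded on $(N,N+p)$, and vanishes elsewhere. Since $N-t\ge L$, (14) gives

$$\theta-\eta\le|h_t|\le C\sqrt\eta+C\max_{|i|\ge L}|\gamma_i|.$$

This is impossible for a sufficiently small fixed $\eta$ and large $N$. Thus $\mathbb P_j(\lfloor\hat x\rceil=o^\star)\le\mathbb P(\mathcal E^c)\le C\pi_N(\eta)$ for every $j$, and (18) proves (11). ∎

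### Proof of Proposition 7

The proof has three steps: *i)* construct a candidate solution; *ii)* bound its error; *iii)* verify the optimality conditions. We work on the event of Lemma 11, with $\rho<\rho'<b_\infty d_{\rm int}$ and a radius $R'$ fixed in *iii)*. All estimates are uniform in $o\in\mathcal O$.

*i):* Let $s_t=\operatorname{sign}(\Delta o)_t$ for $t\in S$, and put $s_0=s_N=0$. Let $f$ minimize the strictly convex quadratic

$$\tfrac12\langle f,Af\rangle-\langle n,f\rangle+\frac{\ell^2}2\sum_{k\notin S}(\Delta f)_k^2+b\ell\sum_{t\in S}s_t(\Delta f)_t.$$

Define $u_t=b\ell s_t$ for $t\in\bar S$, and $u_k=\ell^2(\Delta f)_k$ otherwise. Stationarity reads

$$u_k-u_{k-1}=(Af-n)_k=f_k-\zeta_k,\qquad\zeta:=n-(A-I)f. \tag{27}$$

We will prove that

$$\|f\|_\infty\le b+O(L^{-1/5}),\qquad\|u\|_\infty\le b\ell. \tag{28}$$

These bounds suffice. With $x=o+f$, the first gives $s_t(\Delta x)_t\ge1-2\|f\|_\infty\ge1/\log L\ge b/\ell$ on $S$. The second gives $|(\Delta x)_k|\le b/\ell$ off $S$. Hence $\psi'((\Delta x)_k)=u_k$ for all $k$, and (27) is the optimality condition of (12). Thus $x=\hat x^{\rm H}$, and it rounds to $o$ because $\|f\|_\infty<1/2$.

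*ii):* Consider a run $B=(t,t']$ of length $\Lambda\ge L$, and let $\Delta_B$ be the difference matrix within it. On $B$, (27) becomes

$$(I+\ell^2\Delta_B^T\Delta_B)f=b\ell\big(s_{t'}\mathbf 1_{\{t'\}}-s_t\mathbf 1_{\{t+1\}}\big)+\zeta.$$

Write $f=f^0+f^1$ for the responses to the two terms on the right. Split $u=u^0+u^1$ accordingly, with $u^1_t=u^1_{t'}=0$. Then

$$u^0_k-u^0_{k-1}=f^0_k,\qquad u^1_k-u^1_{k-1}=f^1_k-\zeta_k. \tag{29}$$

Inside the run, $u^0_{k+1}-2u^0_k+u^0_{k-1}=u^0_k/\ell^2$. Define $\kappa>0$ by $2\sinh(\kappa/2)=1/\ell$, so that $\kappa\ell\le1$ and $\kappa\ell\to1$. Then $u^0_{t+m}=U(m)$, where

$$U(z)=b\ell\,\frac{s_t\sinh(\kappa(\Lambda-z))+s_{t'}\sinh(\kappa z)}{\sinh(\kappa\Lambda)}.$$

Differentiation gives $|U'|\le b\coth(\kappa\Lambda/2)$, and hence

$$\|f^0\|_\infty\le b+O(e^{-\sqrt L/2}). \tag{30}$$

It also shows that, at any bounded distance from $t\in S$,

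$$f^0_k=-bs_t\,\operatorname{sign}(k-t-\tfrac12)+o(1). \tag{31}$$

Furthermore,

$$\frac{|U(z)|}{b\ell}\le\frac{\cosh(\kappa(\Lambda/2-z))}{\cosh(\kappa\Lambda/2)}=e^{-\kappa z}+\big(1-\tanh(\kappa\Lambda/2)\big)\sinh(\kappa z).$$

The right side is at most $1-z/(2\ell)$ for $0\le z\le\ell$. It decreases up to $\Lambda/2$ and is symmetric about that point. Thus, if $m$ is the distance from $k$ to $\bar S$,

$$|u^0_k|\le b\ell-\tfrac b2\min(m,\ell). \tag{32}$$

To bound $f^1_k$, let $\varphi=(I+\ell^2\Delta_B^T\Delta_B)^{-1}\mathbf 1_{\{k\}}$, so that $f^1_k=\langle\varphi,\zeta\rangle$. The matrix being inverted is a symmetric M-matrix with unit row sums. Hence $\varphi\ge0$ and $\varphi(B)=1$. Summing its equations gives

$$\ell^2(\Delta\varphi)_j=\varphi((t,j])-\mathbf 1_{\{j\ge k\}}.$$

So $\varphi$ is unimodal, with its maximum at $k$. Moreover, $\varphi_k=\|\varphi\|^2+\ell^2\|\Delta_B\varphi\|^2$, and therefore

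$$\varphi_k^2\le\frac{\|\varphi\|^2}{\Lambda}+2\|\varphi\|\,\|\Delta_B\varphi\|\le\Big(\frac1\Lambda+\frac1\ell\Big)\varphi_k.$$

Thus $\varphi_k\le2/\ell$. The level sets $J_\tau=\{\varphi>\tau\}$ are intervals, and $\int_0^{\varphi_k}|J_\tau|\,d\tau=1$. Lemma 10, (15), and the Cauchy–Schwarz inequality give

$$|f^1_k|\le\int_0^{\varphi_k}|\zeta(J_\tau)|\,d\tau\le\frac{C\|f\|_\infty}{\ell}+C\sqrt{\frac{\log L}{\ell}}.$$

Together with (30), this yields $\|f\|_\infty\le1$ and then $\|f^1\|_\infty=O(L^{-1/5})$. The first bound in (28) follows.

*iii):* Fix $k\notin\bar S$, at distance $m$ from $\bar S$. We distinguish three ranges of $m$.

Suppose first that $m>\ell$. The average of $u^1_j$ over $k-\ell\le j<k$ equals $\ell(f^1_k-f^1_{k-\ell})=o(\ell)$. By (29), Lemma 10, and (15), each of these values differs from $u^1_k$ by at most

$$\ell\|f^1\|_\infty+C+C\sqrt{\ell\log L}=o(\ell).$$

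Thus $u^1_k=o(\ell)$, and (32) gives $|u_k|\le b\ell$.

Next suppose that $m\le\ell$. Summing (29) from the nearest point of $\bar S$ and using (16) gives

$$|u^1_k|\le m\|f^1\|_\infty+C+Cm^{3/4}.$$

This is at most $bm/2$ when $m>R$, for a constant $R$ depending only on $g$, $\rho$ and $b_\infty$. For $R<m\le\ell$, (32) again gives $|u_k|\le b\ell$. We now fix $R'=R+p$ in (17).

Finally, suppose that $m\le R$. Let $t\in\bar S$ be the nearest point. By (27) and (16), $u_k-u_t=O(1)$. This settles the case $t\in\{0,N\}$. For $t\in S$, it shows that $s_tu_k\ge-b\ell$, and it remains to prove that $s_tu_k\le b\ell$.

Take $k=t+m$ and $J=(t,k]$; the case $k=t-m$ is its mirror image. The sign sequence in (31) equals

$$\mathbf 1_J+\big(\mathbf 1_{\{j>k\}}-\mathbf 1_{\{j\le t\}}\big).$$

The term in parentheses is antisymmetric about the center of $J$, while $A\mathbf 1_J$ is symmetric about it. Their inner product vanishes. Hence (31) and $\|f^1\|_\infty\to0$ give

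$$s_t(Af)(J)=-b\langle A\mathbf 1_J,\mathbf 1_J\rangle+o(1)=-bD_m^2+o(1).$$

By (17), $|n(J)|=|\langle G\mathbf 1_J,\varepsilon\rangle|\le\rho'D_m$. Summing (27) over $J$, we obtain

$$s_tu_k\le b\ell-D_m(bD_m-\rho')+o(1)<b\ell,$$

because $D_m\ge d_{\rm int}$ and $b_\infty d_{\rm int}>\rho'$. This proves (28). ∎
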